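# Nearly Instance-Optimal Safe Exploration for Interactive Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe Interactive Machine Learning (IML), an agent must establish from noisy measurements that a decision satisfies an unknown constraint before taking it. The GoOSE algorithm of Turchetta, Berkenkamp and Krause (2019) uses a heuristic to direct these measurements towards a goal. Its sample complexity bound, like later improvements of it, is a worst-case bound that rewards neither a good heuristic nor a large safety margin. We replace it with an instance-wise guarantee. For every kernel, constraint and heuristic, our algorithm is safe and complete. At a fixed signal-to-noise ratio, its cost is within a polylogarithmic factor of that of the best algorithm that settles the same safety questions, plus a term for the initial safe set. The competitor may know the questions in advance and be tailored to the true constraint, but it must be correct on a norm ball that is larger by a constant factor. For Matérn kernels on fine graphs, we give an explicit complexity for each constraint and a nearly matching lower bound that holds for all algorithms, including unsafe ones.

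## 1 Introduction

Many learning agents act on systems that a single bad decision can damage. A controller that is tuned on hardware must remain stable, and a rover must avoid slopes that it cannot climb. When the constraint is unknown, the agent starts from a few safe decisions and enlarges this set by taking measurements inside it.

The effort this requires varies widely. A goal at the end of a corridor with a large safety margin should be cheap to reach, even if the rest of the domain is hard to explore. Existing guarantees charge for learning the constraint to full accuracy everywhere. In this paper, we bound the number of measurements by what the instance at hand requires.

**Related work** Safe exploration with Gaussian process (GP) models was analyzed by Sui et al. (2015) for Bayesian optimization and by Turchetta et al. (2016) for deterministic Markov Decision Processes (MDPs). Turchetta et al. (2019) cover both settings with GoOSE. For any heuristic, they bound its cost by the solution of $t\approx|\tilde R_0|\beta_t\gamma_t/\epsilon^2$. Here $\tilde R_0$ is the safely reachable set, $\gamma_t$ is the information capacity, and $\beta_t\approx\gamma_t$ scales the confidence intervals. Prajapat et al. (2024) remove the factor $|\tilde R_0|$, which gives the best published general bound that we know of. The growth of $\beta_t$ cannot be avoided under arbitrary adaptive sampling (Hu and Simchi-Levi, 2026). Hübotter et al. (2024) select safe measurements that are informative about targets outside the safe set. Their rates are also stated in terms of information capacity.

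Instance-wise guarantees are known when all locations can be measured from the start. Examples are transductive linear bandits (Fiez et al., 2019), level set estimation (Mason et al., 2022) and Matérn bandits (Shekhar and Javidi, 2022). The first two compute a new design and draw new data in each of logarithmically many phases. In safe exploration, the accessible set may change polynomially many times, so that starting afresh is too expensive.

Our tools adapt ideas from other areas. The weight update is the online covering method of Alon et al. (2009), which Elad et al. (2016) extend to semidefinite constraints. The rounding step is a barrier argument in the style of Batson et al. (2012) and Cohen et al. (2016). To reuse data, we use a hierarchy of holdout sets in which each level corrects the one below. Gribelyuk et al. (2026) use such a hierarchy with private threshold tests. We analyze a Euclidean version by a description length argument in the style of Dwork et al. (2015).

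**Contribution** We introduce Competitive Safe Exploration (CoSE), which takes the same kind of oracle and heuristic as GoOSE. Our main result, Theorem 1(iii), compares its cost with the information-theoretic cost of the questions that the heuristic asks about the true constraint. The ratio does not involve $\gamma_t$. In the worst case, the same analysis replaces $|\tilde R_0|\beta_t$ in the GoOSE bound, and $\beta_t$ in the bound of Prajapat et al., by a polylogarithmic factor. For Matérn kernels, we compare with all algorithms, both for full exploration (Theorem 2) and for finding a path to a goal (Corollary 2).

## 2 Problem Statement and Background

The decisions form a finite set $\mathcal D$ of size $n$. They are the vertices of a known directed graph $\mathcal G$ along whose edges the agent moves. An IML oracle suggests decisions $x^\star$ at which to evaluate an objective $f$. A decision $x$ is safe if $q(x)\ge0$, where $q$ is unknown.

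The $t$-th measurement of the constraint returns $q(x_t)+\eta_t$. The $\eta_t$ are $\sigma$-sub-Gaussian with $\sigma>0$, and they are independent of each other and of all other randomness. As in Turchetta et al. (2019), we count measurements of $q$ and do not count moves.

**Regularity** Let $k$ be a kernel with $k(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$, features $\phi(x)=k(x,\cdot)$ and metric $\rho(x,z)=\|\phi(x)-\phi(z)\|$. We are given a nonempty seed $S_0$ that induces a strongly connected subgraph. We assume that $q$ belongs to
$$\mathcal F_B=\{g\in\mathcal H:\ \|g\|\le B,\ g\ge0\text{ on }S_0\}$$
and is $L$-Lipschitz with respect to $\rho$. The choice $L=B$ is always valid. We fix $\epsilon\in(0,B]$ and $\delta\in(0,1)$.

**Safe decisions** A decision is usable only if the agent can reach it and return from it through safe decisions. For $A\supseteq S_0$, let $\operatorname{erg}(A)$ be the strongly connected component containing $S_0$ in the subgraph induced by $A$. Define
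$$R_\epsilon(A)=\operatorname{erg}\big(A\cup\{x:\exists z\in A,\ q(z)\ge L\rho(x,z)+\epsilon\}\big).$$
The exploration baseline $\tilde R_\epsilon$ is the limit of the iterates of $R_\epsilon$ started at $S_0$.

**Previous exploration schemes** Let $\gamma_t(A)$ be the maximum of $\frac12\ln\det(I+K)$ over kernel matrices $K$ of $t$ points of $A$, with repetitions allowed. The usual definition has $\sigma^{-2}K$ in place of $K$ and differs by a factor of at most $\max(\sigma^2,\sigma^{-2})$. Theorem 1 of Turchetta et al. (2019) states that GoOSE is safe and, if the oracle requires it, covers $\tilde R_\epsilon$ once $t/(\beta_t\gamma_t)\gtrsim|\tilde R_0|/\epsilon^2$. The scheme of Prajapat et al. (2024) needs $t/(\beta_t\gamma_t)\gtrsim1/\epsilon^2$.

**Instance-wise benchmark** Exploration proceeds through *questions* $(x,z,P)$ with $z\in P$. Such a question asks whether the safe set can be extended from $z$ to $x$, at a time when only $P$ is accessible. An *answer* is one of the following four statements about the constraint $g$:
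$$g(p)\ge L\rho(x,p)\qquad\text{or}\qquad g(p)<L\rho(x,p)+\epsilon,\qquad p\in\{x,z\}.\tag{1}$$
For an $L$-Lipschitz constraint, an answer of the first kind shows that $x$ is safe. An answer of the second kind shows that the baseline does not use the step from $z$ to $x$.

Let $\mathcal Q=((x_i,z_i,P_i))_i$ be a finite list with $S_0\subseteq P_1\subseteq P_2\subseteq\cdots$. A *competitor* for $(q,\mathcal Q)$ is an adaptive, possibly randomized algorithm whose measurements have $\mathcal N(0,\sigma^2)$ noise. It answers the questions in order, may halt early, and satisfies three conditions:

- Until it answers question $i$, it measures only in $P_i$.
- Under every $g\in\mathcal F_{13B}$, it gives a false answer with probability at most $0.1$.
- Under $q$, it answers all questions with probability at least $0.9$.

A competitor may be designed with full knowledge of $q$ and $\mathcal Q$. Let $N^*(q,\mathcal Q)$ be the infimum over competitors of the expected number of measurements under $q$. It is finite, since it suffices to estimate each $q(z_i)$ with error below $\epsilon/2$. We also write
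$$N_0=\sigma^2\sum_{y\in S_0}q(y)^{-2},$$
which is a constant for a fixed seed with a positive margin.

## 3 Competitive Safe Exploration (CoSE)

CoSE maintains bounds $l,u$ on $q$, a pessimistic set $P$ and an optimistic set $O$. The heuristic decides which question to ask, and an online experimental design decides where to measure.

**Pessimistic and optimistic expansion** A decision $x$ is *certified* if $x\in P$ or if $l(p)\ge L\rho(x,p)+\epsilon/2$ for some $p\in P\cup\{x\}$. It is *plausible from $z$* if $u(p)\ge L\rho(x,p)+\epsilon$ for both $p\in\{x,z\}$. A question $(x,z,P)$ is *open* if $x$ lies in $O$, is not certified, and is plausible from $z$.

To *update the sets*, we first repeat $P\leftarrow\operatorname{erg}(\{x\in O:x\text{ is certified}\})$ until $P$ is stable. We then replace $O$ by the limit of the iterates, started at $P$, of
$$F(A)=\operatorname{erg}(\{x\in O:x\text{ is certified or plausible from some }z\in A\}).$$

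**Safe expansion** Each decision $y$ has a weight $\omega_y$, which acts as a fractional number of measurements. We write $\|a\|_V^2=\langle a,Va\rangle$ and define
$$U=I+\sum_{y\in\mathcal D}\omega_y\phi(y)\phi(y)^\top,\qquad s(p)=\|\phi(p)\|_{U^{-1}},\qquad v_p=\frac{U^{-1}\phi(p)}{s(p)}.$$
In GP terms, $s(p)$ is a posterior standard deviation and $v_p(y)$ is a normalized posterior covariance between $p$ and $y$.

Actual measurements are taken in batches, each at a single decision. If the batches so far were taken at $y_1,y_2,\ldots$, we compare them with the weights through
$$M=4I+\sum_i\phi(y_i)\phi(y_i)^\top-\sum_{y\in\mathcal D}(\omega_y-1/n)\phi(y)\phi(y)^\top.$$
The batch size and the estimator $\hat q$ are defined in Appendix A.

> **Algorithm 1: CoSE**
>
> Set $P=S_0$, $O=\mathcal D$, $\omega\equiv1/n$ and $u(y)=-l(y)=B\|\phi(y)\|$. Update the sets. Then repeat:
>
> 1. Obtain a suggestion $x^\star\in O$ from the oracle.
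> 2. While $x^\star\in O\setminus P$: let the heuristic pick an open question, run rounds of Algorithm 2 until it is no longer open, and update the sets.
> 3. If $x^\star\in P$, evaluate $f(x^\star)$.

> **Algorithm 2: One round for the question $(x,z,P)$**
>
> 1. While some $y\in P$ has $\|\phi(y)\|^2_{M^{-1}}>1/2$, move to $y$ within $P$ and take a batch.
> 2. Simultaneously for all $y\in P$, multiply $\omega_y$ by $1+\chi(y)$, where $\chi=(v_x^2+v_z^2)/2$.
> 3. For all $y\in\mathcal D$, compute $\hat q(y)$. Set $l(y)\leftarrow\max\{l(y),\hat q(y)-3Bs(y)\}$ and $u(y)\leftarrow\min\{u(y),\hat q(y)+3Bs(y)\}$.

The oracle and the heuristic may be randomized. They may depend arbitrarily on the observations of $f$ and on the history of $l,u,\omega,P,O$. They do not see the raw measurements of $q$. Our bounds involve a quantity $\Lambda=\Theta(\log(2nB/(\epsilon\delta)))$, which is defined in Appendix A.

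**Theorem 1.** *There is a universal constant $C$ such that, under the assumptions of Section 2, the following statements hold together with probability at least $1-\delta$, for any oracle and any heuristic.*

*(i) Every decision visited by CoSE is safe. The set $P$ grows, the set $O$ shrinks, and $P\cup\tilde R_\epsilon\subseteq O$ at all times. Every suggestion is eventually evaluated or removed from $O$. If the oracle suggests a decision in $O\setminus P$ whenever one exists, the run reaches $\tilde R_\epsilon\subseteq O=P$.*

*(ii) Let $t_{\rm tot}$ be the number of measurements in the whole run and $P_\infty$ the final pessimistic set. Let $\tau$ be the smallest positive integer with $\tau\ge1152B^2\gamma_\tau(P_\infty)/\epsilon^2$. Then*
$$t_{\rm tot}\le C\Lambda^5(1+\sigma^2/B^2)\,\tau.$$

*(iii) Let $\mathcal Q$ be the list of questions that the heuristic picked. Then*
$$t_{\rm tot}\le C\Lambda^5(1+B^2/\sigma^2)\,\big(N^*(q,\mathcal Q)+N_0\big).$$

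Part (iii) says that not knowing the safety margins, the future questions and the future accessible sets costs only logarithmic factors. The dependence on $B^2/\sigma^2$ also appears in the bounds of Mason et al. (2022), who have no safety constraint. Part (ii) improves on Prajapat et al. (2024) when $\beta_t$ dominates $\Lambda^5$, for example when $\gamma_t$ grows polynomially and $n$ is polynomial in $1/\epsilon$. We claim no worst-case gain for smaller $\beta_t$. Their result also permits martingale noise, whereas ours needs independence.

Since CoSE can certify $x$ from its own lower bound, $P$ may grow beyond $\tilde R_0$. If certification is restricted to $p\in P$, each expansion stays inside $R_0(P)$, which gives the inclusion $P\subseteq\tilde R_0$ of the GoOSE theorem. Parts (i) and (ii) then hold with the same proofs.

**Choice of heuristic** Theorem 1 separates the search for a route from the statistical work of certifying it. CoSE does the second task almost optimally. We do not claim that every heuristic asks useful questions. Part (ii) limits the cost of a poor heuristic, and the next section shows what good ones achieve.

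## 4 Applications

In this section, $\mathcal G$ is symmetric, as for a grid world or a complete graph.

### 4.1 Safe exploration with Matérn kernels

In the *Matérn setting*, $\mathcal D\subset[0,1]^d$, the kernel is Matérn with smoothness $\nu>0$ and unit variance, $L=B$, and every edge $(x,y)$ has $B\rho(x,y)\le\epsilon/24$. A nearest-neighbor grid with mesh polynomial in $\epsilon/B$ is an example. Constants $c,C>0$ may now depend on $d$, $\nu$ and the lengthscale.

For $0\le j\le\lceil\log_2(B/\epsilon)\rceil$, let $\Delta_j=2^j\epsilon$ and partition $\mathbb R^d$ into a grid of cubes of side $r_j=(\Delta_j/B)^{1/\nu}$. Let $K_j(A)$ be the number of cubes that meet $\{y\in A:q(y)\le\Delta_j\}$, and define
$$H(A)=\sum_jK_j(A)/\Delta_j^2.$$
A heuristic is *local* if it always picks a question whose $x$ is adjacent to $P$. Lemma 1 shows that this is possible.

**Theorem 2.** *In the Matérn setting, with any local heuristic and with probability at least $1-\delta$, we have $P_\infty\subseteq\tilde R_{\epsilon/4}$ and*
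$$t_{\rm tot}\le C\Lambda^6(B^2+\sigma^2)H(P_\infty).$$

*Conversely, let $\|q\|\le B/2$ and let the noise be $\mathcal N(0,\sigma^2)$. Consider any algorithm, which may measure anywhere in $\mathcal D$. Suppose that, under every $g\in\mathcal F_B$, it outputs with probability at least $0.9$ a safe set that contains the baseline $\tilde R_{\epsilon/4}$ of $g$. Then its expected number $N$ of measurements under $q$ satisfies*
$$N+N_0\ge c\,\sigma^2H(\tilde R_{\epsilon/4})/\Lambda.$$
*In particular, $t_{\rm tot}\le C\Lambda^7(1+B^2/\sigma^2)(N+N_0)$.*

This comparison needs neither a common list of questions nor a larger norm ball. Up to the stated factors and a constant in the accuracy, exploring safely costs no more than identifying the safe set by unrestricted measurements, on each such constraint.

On a fine grid, $H(\tilde R_{\epsilon/4})$ is always $O(\epsilon^{-2-d/\nu})$. It is $O(\epsilon^{-2-(d-1)/\nu})$ if $\nu\ge1$ and $q$ is a fixed $C^1$ function whose gradient does not vanish on its zero set. It is $O(1)$ if $q$ is bounded below by a positive constant. In all three cases, the standard estimate $\gamma_t=\tilde O(t^{d/(2\nu+d)})$ turns the bound of Prajapat et al. into $\tilde O(\epsilon^{-2(2\nu+d)/(2\nu-d)})$, and only when $2\nu>d$.

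### 4.2 Safe paths in deterministic MDPs

Now let the oracle always suggest a fixed goal $x^\star$. For a sequence $x_1,\ldots,x_m=x^\star$, write $A_j=S_0\cup\{x_1,\ldots,x_j\}$. We call the sequence a *route* if each $x_j$ is adjacent to $A_{j-1}$ and some $z\in A_{j-1}$ has $q(z)\ge L\rho(x_j,z)+\epsilon$. A heuristic *follows* the route if it always asks about the first $x_j\notin P$. The algorithms that we compare with have $\mathcal N(0,\sigma^2)$ noise, and $N$ denotes their expected number of measurements under $q$.

**Corollary 1.** *Fix any kernel and any route. Consider an algorithm that measures only at decisions it has visited and makes its first visits outside $S_0$ in the order of the route. Suppose that it is safe with probability at least $0.9$ under every $g\in\mathcal F_{13B}$, and that it reaches $x^\star$ with probability at least $0.9$ under $q$. Then, with probability at least $1-\delta$, CoSE following this route reaches $x^\star$ with*
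$$t_{\rm tot}\le C\Lambda^5(1+B^2/\sigma^2)(N+N_0).$$

For Matérn kernels, the other algorithm may also choose its path adaptively.

**Corollary 2.** *In the Matérn setting, let $\|q\|\le B/2$. Consider an algorithm that may measure anywhere and outputs either a path from $S_0$ to $x^\star$ or nothing. Suppose that, under every $g\in\mathcal F_B$, it outputs an unsafe path with probability at most $(10n\Lambda)^{-2}$. Suppose also that, under $q$, it outputs a path on which $q\ge2\epsilon$ with probability at least $0.9$. Then there is a route such that, with probability at least $1-\delta$, CoSE following it reaches $x^\star$ with*
$$t_{\rm tot}\le C\Lambda^7(1+B^2/\sigma^2)(N+N_0).$$

## 5 Conclusion

CoSE is safe and complete for any heuristic, and its cost is close to the least possible for the questions that the heuristic asks. For Matérn kernels, this gives nearly instance-optimal safe exploration. Our results are theoretical, and we have not optimized the powers of $\Lambda$ or the factor $13$. They leave open how to account for the distance that the agent travels.

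## A Definitions

Set
$$W=\lceil144nB^2/\epsilon^2\rceil,\qquad Q=W^3,\qquad\Lambda=\ln(16Q^2/\delta),$$
$$J=1+\lceil\log_7Q\rceil,\qquad\alpha=B/\Lambda,\qquad b=\lceil64\Lambda^3\sigma^2/B^2\rceil.$$
Note that $J+1\le\Lambda$ and $\log_2Q\le\Lambda$. We abort the algorithm after $W^2$ rounds. Lemma 8 shows that this never happens.

**Batches** The $i$-th batch consists of $J+1$ groups of $b$ measurements at $y_i$. The average of group $j\in\{0,\ldots,J\}$ is $Y_i^j=\mu_i+\bar\eta_i^j$, where $\mu_i=q(y_i)$. The $\bar\eta_i^j$ are independent and sub-Gaussian with variance proxy $\varsigma^2:=\alpha^2/(64\Lambda)\ge\sigma^2/b$.

**Linear queries** Level $j$ stores $\theta^j=Y^j+c^j$, which has one coordinate per batch. Each coordinate of the correction $c^j$ starts at zero. The query $w=0$ receives the reply $0$. For $w\ne0$, put $e=w/\|w\|$ and proceed as follows.

> While some $j<J$ has $|\langle e,\theta^j-\theta^{j+1}\rangle|>\alpha$, take the smallest such $j$ and subtract $\alpha\operatorname{sign}(\langle e,\theta^j-\theta^{j+1}\rangle)\,e$ from $c^j$. Then reply $\langle w,\theta^0\rangle$.

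Corrections persist between queries. The loop terminates by downward induction on $j$: level $J$ never changes, and a correction of level $j$ lowers $|\langle e,\theta^j-\theta^{j+1}\rangle|$ by $\alpha$.

**Estimator** Let $\hat U=6I+\sum_i\phi(y_i)\phi(y_i)^\top$. The estimate $\hat q(y)$ is the reply to the query with coordinates $w_i=\langle\phi(y_i),\hat U^{-1}\phi(y)\rangle$.

## B Preliminary lemmas

The first three lemmas hold for every realization of the noise.

**Lemma 1.** *The set $P$ is strongly connected and grows, the set $O$ shrinks, and $P\subseteq O$. If $O\ne P$ after an update, there is an open question. If $\mathcal G$ is symmetric, there is one whose $x$ is adjacent to $P$.*

*Proof.* By induction, $P$ is a strongly connected set of certified decisions in $O$, so its update can only enlarge it. The map $F$ is monotone, and $P\subseteq F(P)$. Hence its iterates increase, and they stay inside the old $O$.

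If the new $O$ differs from $P$, then $P\subsetneq F(P)\subseteq O$. Since $F(P)$ is strongly connected and $P$ is stable, some $x\in F(P)$ is not certified. This $x$ is plausible from some $z\in P$. If $\mathcal G$ is symmetric, $F(P)\setminus P$ contains a neighbor of $P$, which is not certified because $P$ is stable. ∎

**Lemma 2.** *At the start of a round for $(x,z,P)$, each $p\in\{x,z\}$ satisfies*
$$\|v_p\|^2+\sum_y\omega_yv_p(y)^2=1,\qquad12Bv_p(p)\ge2(u(p)-l(p))>\epsilon.\tag{2}$$
*Consequently, $0\le\chi\le1$ and $\sum_y\omega_y\chi(y)\le1$.*

*Proof.* We have $u-l\le6Bs$ initially, because $U\preceq2I$, and after each round, by its third step. An open question satisfies
$$l(p)<L\rho(x,p)+\epsilon/2,\qquad u(p)\ge L\rho(x,p)+\epsilon.\tag{3}$$
Thus $s(p)>0$, and (2) follows from $\langle v_p,Uv_p\rangle=1$ and $v_p(p)=s(p)$. Finally, $|v_p(y)|\le\|v_p\|\le1$. ∎

**Lemma 3.** *We always have $M\succ0$ and $\hat U\succeq U$. The first $r$ rounds take at most $5r$ batches.*

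*Proof.* The space $\mathcal H$ is finite-dimensional. For $M\succ0$, the potential
$$\Psi=\operatorname{tr}(M/4)-\ln\det(M/4)-\dim\mathcal H$$
is nonnegative, and it starts at zero. A batch changes it by at most $1/4-\ln(3/2)<-0.15$.

The weight update subtracts $G=\sum_{y\in P}\omega_y\chi(y)\phi(y)\phi(y)^\top$ from $M$. By the first step of the round and Lemma 2, $X=M^{-1/2}GM^{-1/2}\succeq0$ has trace at most $1/2$. Hence $M-G\succ0$ and $\det(I-X)\ge1-\operatorname{tr}X\ge1/2$. The update therefore raises $\Psi$ by at most $\ln2<0.7$, which gives the bound on the batches. Finally, $\hat U-U=M+I-\frac1n\sum_y\phi(y)\phi(y)^\top\succeq0$. ∎

In particular, a run contains at most $5W^2\le Q$ batches and at most $nW^2\le Q$ queries.

**Lemma 4.** *Consider an algorithm with $\mathcal N(0,\sigma^2)$ noise, and let $E$ be the event that it stops with an output in a given set. Let $N_y$ be its expected number of measurements at $y$ under $q$. If $\Pr_q(E)\ge0.225$ and $\Pr_g(E)\le0.1$, then*
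$$\sum_yN_y\,(q(y)-g(y))^2\ge\sigma^2/8.$$

*Proof.* Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_yN_y\frac{(q(y)-g(y))^2}{2\sigma^2}\ge\operatorname{kl}\big(\Pr\nolimits_q(E),\Pr\nolimits_g(E)\big),$$
where $\operatorname{kl}$ is the binary relative entropy. If the algorithm need not stop, apply this at a finite horizon and pass to the limit. The right-hand side is at least $\operatorname{kl}(0.225,0.1)>1/16$. ∎

## C Safety

The queries depend on earlier replies, so concentration bounds for a fixed design do not apply directly. We show that each level is corrected much less often than the one below it. As a result, the top level has no influence on the run.

**Lemma 5.** *With probability at least $1-\delta$, the reply to every query $w$ is within $B\|w\|$ of $\langle w,\mu\rangle$.*

*Proof.* Regard the noise vectors, the queries and the corrections as elements of $\mathbb R^Q$, padding the last two with zeros. The *record* of level $j$ lists, in order, the query index and the sign of each of its corrections. Let $\ell_j$ be its length, so that $\ell_J=0$. Put $\zeta^j=\bar\eta^j-\bar\eta^{j+1}$, and let $a^j$ be the final value of $c^j-c^{j+1}$.

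*Step 1: a potential.* Consider $\|\zeta^j+c^j-c^{j+1}\|^2$. A correction of level $j$ lowers it by at least $\alpha^2$. Level $j+1$ is corrected only when $|\langle e,\theta^j-\theta^{j+1}\rangle|\le\alpha$, so such a correction raises it by at most $3\alpha^2$. Therefore, for $0\le j<J$,
$$\alpha^2(\ell_j-3\ell_{j+1})\le\|\zeta^j\|^2-\|\zeta^j+a^j\|^2.\tag{4}$$

*Step 2: replay.* Fix $j\ge1$. Condition on $\bar\eta^0,\ldots,\bar\eta^{j-1}$ and on all randomness other than the constraint noise. The record of level $j-1$ then determines all batch locations, queries and replies. To reconstruct them, correct the levels below $j-1$ by the usual rule. When none of them needs a correction, apply the next record entry for the current query, or reply if there is no such entry. This reproduces the run because corrections of higher levels do not change $\theta^0,\ldots,\theta^{j-1}$.

*Step 3: counting.* Let $1\le j<J$. By Step 2, each candidate triple of records for the levels $j-1,j,j+1$ determines a candidate $a$ for $a^j$ that does not depend on $\zeta^j$. We set $a=0$ if the triple cannot be replayed. The coordinates of $\zeta^j$ are independent with variance proxy $2\varsigma^2$, so
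$$\mathbb E\exp\Big(\frac{\|\zeta^j\|^2-\|\zeta^j+a\|^2}{4\varsigma^2}\Big)=\mathbb E\exp\Big(\frac{-2\langle\zeta^j,a\rangle-\|a\|^2}{4\varsigma^2}\Big)\le1.$$
For a triple of total length $\ell\ge1$, the numerator thus exceeds $4\varsigma^2\Lambda\ell=\alpha^2\ell/16$ with probability at most $e^{-\Lambda\ell}$. For $\ell=0$, it vanishes. There are at most $(6Q)^\ell$ triples of total length $\ell$. Hence, except with probability $12Qe^{-\Lambda}$, inequality (4) gives
$$\ell_j-3\ell_{j+1}\le(\ell_{j-1}+\ell_j+\ell_{j+1})/16.$$
This is $15\ell_j\le\ell_{j-1}+49\ell_{j+1}$. If $\ell_{j+1}\le\ell_j/7$, it yields $8\ell_j\le\ell_{j-1}$. Downward induction from $\ell_J=0$ shows that $\ell_j\le\ell_{j-1}/7$ for all $1\le j\le J$.

*Step 4: the top level.* Except with probability $2Qe^{-\Lambda}$, every coordinate of $\zeta^0$ has square at most $4\varsigma^2\Lambda=\alpha^2/16$. Then (4) gives $4\ell_0/7\le Q/16$, so $\ell_0<Q$ and $\ell_{J-1}\le7^{-(J-1)}\ell_0<1$.

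The actual queries are therefore those of the replay in which the record of level $J-1$ is empty. The queries of that replay are independent of $\bar\eta^J$. Except with probability $2Qe^{-\Lambda}$, they all satisfy $|\langle e,\bar\eta^J\rangle|\le\alpha$. At the time of a reply, consecutive levels agree within $\alpha$ in the direction $e$. Thus $|\langle e,\theta^0-\mu\rangle|\le(J+1)\alpha\le B$.

The failure probabilities sum to at most $(12QJ+4Q)e^{-\Lambda}\le\delta$. ∎

From now on, we work on the event of Lemma 5.

**Lemma 6.** *At all times, $l\le q\le u$ on $\mathcal D$ and $q\ge\epsilon/2$ on $P\setminus S_0$.*

*Proof.* Let $h=\hat U^{-1}\phi(y)$ and let $w$ be the query for $y$. Then $q(y)-\langle w,\mu\rangle=6\langle h,q\rangle$. By Lemma 3,
$$6\|h\|^2+\|w\|^2=\|\phi(y)\|^2_{\hat U^{-1}}\le s(y)^2.$$
The Cauchy–Schwarz inequality gives $|\hat q(y)-q(y)|\le B(6\|h\|+\|w\|)\le\sqrt7Bs(y)$. The initial bounds are valid as well, which proves the first claim. A decision $x$ that is certified through $p$ has $q(x)\ge l(p)-L\rho(x,p)\ge\epsilon/2$. ∎

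## D Completeness

**Lemma 7.** *At all times, $\tilde R_\epsilon\subseteq O$.*

*Proof.* Suppose that this holds before an update, and let $O'=F(O')$ be the new optimistic set. We have $S_0\subseteq O'$. Let $A\subseteq O'$ be an iterate of $R_\epsilon$. Each $x\in R_\epsilon(A)\setminus A$ has some $z\in A$ with $q(z)\ge L\rho(x,z)+\epsilon$, and hence $q(x)\ge\epsilon$. By Lemma 6, $x$ is plausible from $z$. Since $R_\epsilon(A)$ is strongly connected and lies in the old $O$, we obtain $R_\epsilon(A)\subseteq F(O')=O'$. ∎

The remaining analysis rests on one notion. A vector $m\in[0,\infty)^{\mathcal D}$ *covers* a round if
$$\sum_{y\in P}m_yv_p(y)^2\ge1\quad\text{for some }p\in\{x,z\},$$
where $P$ and $v_p$ are taken at the start of that round. The algorithm competes with every cover, including one chosen after the run.

**Lemma 8.** *If $m$ covers every round, then $t_{\rm tot}\le640\Lambda^5(1+\sigma^2/B^2)\|m\|_1$. Moreover, the run has fewer than $W^2$ rounds.*

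*Proof.* Let $r\le W^2$ be the number of rounds. The potential $\sum_ym_y\log_2(n\omega_y)$ starts at zero. Since $\log_2(1+\chi)\ge\chi$ on $[0,1]$, each round raises it by at least $1/2$. By Lemma 2, the weights sum to at most $1+r$, so $n\omega_y\le Q$. Hence
$$r\le2\|m\|_1\log_2Q.\tag{5}$$
Lemma 3 gives $t_{\rm tot}\le5r(J+1)b$, and the first claim follows.

By (2) with $p=z$, the constant vector $m_y=144B^2/\epsilon^2$ covers every round. Its mass is at most $W$. Since $W\ge144$, inequality (5) gives $r\le6W\log_2W<W^2$. ∎

Let $T(A,a)$ be the smallest positive integer $\tau$ with $\tau a^2\ge8\gamma_\tau(A)$.

**Lemma 9.** *Let $a>0$. Consider the rounds in which $v_p(y)\ge a$ for some $p\in\{x,z\}$ and some $y\in P\cap A$. One vector of mass at most $T(A,a)$ covers all of them.*

*Proof.* Start from $m=0$, write $V=I+\sum_ym_y\phi(y)\phi(y)^\top$, and go through these rounds in order. For the point $y$ of a round, add $1$ to $m_y$ until $\|\phi(y)\|^2_{V^{-1}}\le a^2/2$. At that moment, $m$ is supported on the set $P$ of the round, and
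$$a^2\le v_p(y)^2\le\frac{a^2}2\|v_p\|_V^2\le\frac{a^2}2\Big(1+\sum_{y'}m_{y'}v_p(y')^2\Big).$$
Thus the round is covered, and later additions preserve this.

Let $\lambda_i\in(a^2/2,1]$ be the value of $\|\phi(y)\|_{V^{-1}}^2$ just before the $i$-th addition. As in Srinivas et al. (2010), after $\tau\ge1$ additions,
$$\tau a^2/2<\sum_i\lambda_i\le2\sum_i\ln(1+\lambda_i)=2\ln\det V\le4\gamma_\tau(A).$$
Hence the number of additions never reaches $T(A,a)$. ∎

**Lemma 10.** *Suppose that a competitor for $(q,\mathcal Q)$ takes $N$ measurements in expectation under $q$. Then a vector of mass at most $1152B^2(N+N_0)/\sigma^2$ covers every round.*

*Proof.* We may assume that $N+N_0<\infty$. Fix the run of CoSE, so that $\mathcal Q$ and all the functions $v_p$ are deterministic. Probabilities below refer to a separate run of the competitor. With $N_y$ its expected number of measurements at $y$ under $q$, set
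$$m_y=\frac{1152B^2N_y}{\sigma^2}\ \ (y\notin S_0),\qquad m_y=\frac{1152B^2N_y}{\sigma^2}+\frac{144B^2}{q(y)^2}\ \ (y\in S_0).$$

Consider a round for the question $(x,z,P)$. Under $q$, the competitor gives one particular answer in (1) to this question with probability at least $0.9/4=0.225$. Let $p$ be the decision to which this answer refers. By (2), (3) and Lemma 6,
$$q(p)-12Bv_p(p)\le2l(p)-u(p)<L\rho(x,p),$$
$$q(p)+12Bv_p(p)\ge u(p)\ge L\rho(x,p)+\epsilon.$$
The answer is therefore false for one of the two functions $g=q\pm12Bv_p$, and this function has $\|g\|\le13B$.

If $g(y)<0$ for some $y\in S_0$, then $144B^2v_p(y)^2>q(y)^2$, and the round is covered. Otherwise $g\in\mathcal F_{13B}$, so the competitor gives this answer with probability at most $0.1$ under $g$. Stop the competitor when it answers the question or halts. Until then, it measures only in $P$. Lemma 4 gives $144B^2\sum_{y\in P}N_yv_p(y)^2\ge\sigma^2/8$, and the round is covered again. ∎

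## E Main results

**Proof of Theorem 1.** The agent stays in $P$, which is strongly connected and safe by Lemmas 1 and 6. The inclusions follow from Lemmas 1 and 7. While a suggestion lies in $O\setminus P$, an open question exists and causes at least one round. There are finitely many rounds by Lemma 8. This proves (i).

In every round, $z\in P$ and $v_z(z)\ge\epsilon/(12B)$. Lemma 9 with $A=P_\infty$ and Lemma 8 give (ii). Lemmas 8 and 10 give (iii) after taking the infimum over competitors. ∎

For Theorem 2, we bound the information capacity on small cubes, an idea used by Janz et al. (2020).

**Lemma 11.** *For the Matérn kernel and $0<a\le1/2$, a set $A$ of Euclidean diameter at most $ca^{1/\nu}$ has $T(A,a)\le Ca^{-2}\ln(1/a)$.*

*Proof.* The spectral density satisfies $\hat k(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$. Represent $\phi(y)$ by $\xi\mapsto e^{i\xi\cdot y}$ in $L^2(\hat k)$, viewed as a real Hilbert space. Let $r=ca^{1/\nu}$ and fix $y_0\in A$.

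For $|\xi|\le1/r$, approximate this feature by its Taylor polynomial in $y$ of degree $\lfloor\nu\rfloor$ at $y_0$. For $|\xi|>1/r$, approximate it by zero. The approximants lie in a subspace whose dimension $p_0$ is bounded in terms of $d$ and $\nu$. For $y\in A$, the squared error is at most
$$C\int\min(1,r|\xi|)^{2\lfloor\nu\rfloor+2}\,|\xi|^{-2\nu-d}\,d\xi=C'r^{2\nu},$$
which is at most $a^2/8$ if $c$ is small.

Orthogonal projection onto this subspace splits the kernel matrix of any $\tau$ points of $A$ as $K'+K''$. Both terms are positive semidefinite, $\operatorname{rank}K'\le p_0$, $\operatorname{tr}K'\le\tau$ and $\operatorname{tr}K''\le\tau a^2/8$. Since $\ln\det(I+K'+K'')\le\ln\det(I+K')+\operatorname{tr}K''$, we obtain
$$8\gamma_\tau(A)\le4p_0\ln(1+\tau)+\tau a^2/2,$$
and the claim follows. ∎

**Proof of Theorem 2.** *Inclusion.* Let $(y,x)$ be an edge with $y\in\tilde R_{\epsilon/4}$ and $x\in P\setminus S_0$. By Lemma 6, $q(y)-B\rho(x,y)\ge q(x)-\epsilon/12\ge\epsilon/4$, so $x\in\tilde R_{\epsilon/4}$. Induction along paths in $P$ gives $P\subseteq\tilde R_{\epsilon/4}$.

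*Upper bound.* In a given round, let $y\in P$ be a neighbor of $x$. By (2) and (3),
$$12Bv_x(x)>2u(x)-\epsilon\ge\max\{\epsilon,q(x)\}.$$
We also have $\|v_x\|\le1$, $\rho(x,y)\le\epsilon/(24B)$ and $q(y)\le q(x)+\epsilon/24$. Hence
$$v_x(y)\ge\frac{\max\{\epsilon,q(x)\}}{24B}\ge\frac{\max\{\epsilon,q(y)\}}{25B}\ge\frac{\Delta_j}{50B}=:a_j,$$
where $j$ is the smallest index with $q(y)\le\Delta_j$.

Split each of the $K_j(P_\infty)$ cubes into a constant number of pieces of diameter at most $ca_j^{1/\nu}$. By Lemmas 9 and 11, the rounds associated with one piece are covered by a vector of mass at most $C\Lambda B^2/\Delta_j^2$. The sum of these vectors covers every round and has mass at most $C\Lambda B^2H(P_\infty)$. Now apply Lemma 8.

*Lower bound.* We perturb $q$ by bump functions, as in Scarlett et al. (2017) and Shekhar and Javidi (2022). Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and has $\psi(0)=1$. The squared Matérn norm of a function $g$ on $\mathbb R^d$ is proportional to $\int|\hat g|^2/\hat k$, and restriction to $\mathcal D$ does not increase the norm. A change of variables gives $\|\psi((\cdot-y)/r)\|\le Cr^{-\nu}$ for $r\le1$. Thus there is a constant $\kappa$ such that, whenever $\kappa r_j\le1$, the function
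$$g_{j,y}=q-2\Delta_j\,\psi\big((\cdot-y)/(\kappa r_j)\big)$$
has norm at most $B$.

Write $A=\tilde R_{\epsilon/4}$ and fix $j$ with $\kappa r_j\le1$. Choose at least $cK_j(A)$ points $y\in A$ with $q(y)\le\Delta_j$ whose balls of radius $\kappa r_j$ are disjoint. For each of them, there are two cases.

- If $g_{j,y}\notin\mathcal F_B$, the ball contains a seed $y'$ with $q(y')<2\Delta_j$. This seed contributes at least $\sigma^2/(4\Delta_j^2)$ to $N_0$.
- If $g_{j,y}\in\mathcal F_B$, the output contains $y$ with probability at least $0.9$ under $q$. It does so with probability at most $0.1$ under $g_{j,y}$, because $g_{j,y}(y)<0$. By Lemma 4, the expected number of measurements in the ball is at least $\sigma^2/(32\Delta_j^2)$.

Summing over the balls gives $N+N_0\ge c\sigma^2K_j(A)/\Delta_j^2$. This also holds if $\kappa r_j>1$, since then $K_j(A)\le C$, $\Delta_j\ge cB$ and $N_0\ge\sigma^2/B^2$. Averaging over the at most $\Lambda$ values of $j$ proves the lower bound. The last claim follows from $H(P_\infty)\le H(A)$. ∎

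**Proof of Corollary 1.** The route lies in $\tilde R_\epsilon\subseteq O$. Let $x_j$ be its first point outside $P$, so that $A_{j-1}\subseteq P$. This point is not certified, because it is adjacent to the stable set $P$. By Lemma 6, it is plausible from some $z\in A_{j-1}$. Hence the heuristic can follow the route, and CoSE reaches $x^\star$ by Theorem 1(i).

Let the other algorithm answer "$g(x_j)\ge0$" to all questions about $x_j$ at the moment it first moves there. Its earlier measurements lie in $A_{j-1}$, which is contained in the accessible set of each of these questions. A false answer entails an unsafe visit. It is therefore a competitor, and Theorem 1(iii) applies. ∎

**Proof of Corollary 2.** Consider the at most $n\Lambda$ pairs $(j,y)$ with $q(y)\le\Delta_j$, $\kappa r_j\le1$ and $g_{j,y}\in\mathcal F_B$. Let $E_{j,y}$ be the event that the algorithm outputs a path through $y$ after at most $n_j=\lfloor\sigma^2/(4\Delta_j^2)\rfloor$ measurements in the ball of radius $\kappa r_j$ around $y$.

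Let $\mathcal L$ be the likelihood ratio of $q$ to $g=g_{j,y}$ for the first $n_j$ measurements in this ball, or for all of them if there are fewer. Under $g$, each factor has conditional second moment at most $\exp(4\Delta_j^2/\sigma^2)$, so $\mathbb E_g\mathcal L^2\le e$. On $E_{j,y}$, the likelihood ratio of the whole run equals $\mathcal L$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_q(E_{j,y})=\mathbb E_g[\mathcal L\,\mathbf 1_{E_{j,y}}]\le\frac{\sqrt e}{10n\Lambda}.$$

The union of these events has probability below $0.17$ under $q$. By Markov's inequality, more than $2N$ measurements are taken with probability at most $1/2$. Hence some run avoids all the events, takes at most $2N$ measurements, and outputs a path $\pi$ on which $q\ge2\epsilon$.

Repeat the lower bound argument of Theorem 2 with $A=\pi$, using the measurement counts of this run in place of Lemma 4. It gives $\sigma^2H(\pi)\le C\Lambda(N+N_0)$. The path $\pi$ is a route, with each decision's predecessor serving as $z$. When CoSE follows it, we may take $y$ to be this predecessor in the upper bound argument of Theorem 2. This gives $t_{\rm tot}\le C\Lambda^6(B^2+\sigma^2)H(\pi)$, and the claim follows. ∎
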